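# Metastability of Inhomogeneous CSMA with Multi-Packet Reception: A Lyapunov Function and the Time to Collapse Near Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Metastability is studied for buffered persistent CSMA with symmetric multi-packet reception (MPR). There are $N$ users in finitely many classes, with arrival and transmission probabilities of order $1/N$. Mean-field analysis yields operating points, but it does not say whether the network settles at them or how long it stays.

We give an explicit Lyapunov function and show that every mean-field trajectory converges, however many operating points there are. If the finite networks have tight stationary laws, their limits are mixtures of product laws at points where the throughput curve has nonnegative slope. A network started at an unsaturated point of positive slope stays near it for $e^{\Theta(N)}$ slots.

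Our main result determines this lifetime when the load is $\varepsilon$ below a nondegenerate, unsaturated peak of the throughput curve. For $N^{-2/3}\ll\varepsilon\le N^{-3/5}$, the time to collapse divided by $AN\varepsilon^{-1/2}\exp(\Lambda N\varepsilon^{3/2})$ converges to a unit exponential variable, with $A$ and $\Lambda$ in closed form. The exponent is correct to leading order for all $N^{-2/3}\ll\varepsilon\ll1$.

**Keywords:** Metastability, Mean Field Approximation, Inhomogeneous CSMA, Multi-packet Reception, Lyapunov Function, Kramers' Law

## 1. Introduction

Receivers that decode several packets at once raise the peak throughput of a random-access network. Operating close to that peak is hazardous. A random surge in the number of backlogged users lowers the throughput, which creates more backlog. A network can therefore perform as predicted for hours and then collapse [9].

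Ashrafi, Feng and Roy [1] reduced the mean-field analysis of inhomogeneous CSMA with MPR to a scalar equation $f(\gamma)=\lambda$. Here $\gamma$ is the total attempt rate, $f$ is the throughput curve and $\lambda$ is the load. They identified metastability as an obstacle to performance guarantees and proposed restricting the transmission probabilities to avoid it. Without that restriction, three questions arise. Does the network settle at a solution? At which solutions? For how long?

These questions are hard because buffers make the state infinite-dimensional, and the dynamics are not reversible. We treat them for every symmetric MPR channel on which a lone packet can be decoded, with no monotonicity or unimodality assumption. The contributions are the following.

- We find a Lyapunov function for the limiting system and prove that every trajectory converges to an operating point (Theorem 2).
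- We show that tight stationary laws of the finite networks converge along subsequences to mixtures of product laws. Points with $f'<0$ receive no weight (Theorem 4).
- We prove that an unsaturated operating point with $f'>0$ has lifetime $e^{\Theta(N)}$ (Theorem 6).
- At distance $\varepsilon$ below a nondegenerate, unsaturated peak of $f$, we find the exponent of the lifetime for $N^{-2/3}\ll\varepsilon\ll1$. If also $\varepsilon\le N^{-3/5}$, we find its prefactor and limit law (Theorem 7). The heterogeneity of the users enters through a single number.

## 2. Related Work

Bistability of ALOHA was described in 1975 by Carleial and Hellman [3] and by Kleinrock and Lam [4]. The time to saturation was later analyzed by Cottrell, Fort and Malgouyres [5], Anantharam [6], and Drmota and Schmid [7]. In these works each user holds at most one packet, so the state is one integer.

For buffered users, Vvedenskaya and Suhov [8] discussed metastability in a many-user limit. Cano and Malone [9] studied the lifetime by simulation and by an approximate chain that ignores queue lengths. By contrast, our asymptotics are proved for the full buffered chain. We know of no earlier sharp lifetime formula for it, even on the collision channel. The formula has the form of Kramers' law for a one-dimensional diffusion [19], and most of our work lies in justifying the reduction to one dimension.

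Rigorous mean-field analyses have concentrated on the globally stable case. Bordenave, McDonald and Proutiere [10] found the asymptotic stability region for the collision channel. Their main theorem assumes that the transmission probabilities sum to at most one. Cecchi *et al.* [11] proved convergence of stationary laws for collision-free CSMA on a complete interference graph. In general, fixed points do not determine long-run behavior [12], and mean-field backoff models can oscillate [13].

Antunes *et al.* [14] found an entropy-type Lyapunov function for a multistable loss network, and Tibi [15] explained why that construction needs special dynamics. Martirosyan and Robert [16] studied a nonlinear $M/M/1$ queue of the same form as our one-class limit and obtained local stability criteria. The proof of Theorem 2 uses only that the rate function is positive and analytic, so for such rate functions it gives global convergence in their model too.

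Our Lyapunov function is built from the Donsker–Varadhan functional, whose monotonicity for linear chains was studied in [17]. The convexity step is in the spirit of the commutation relations for birth–death chains [18]. Adding an integral of the feedback function follows the Lur'e–Popov construction in control theory.

## 3. System Model

### 3.1 Network Model

We use the model of [1]. There are $V$ classes, and class $v$ has $\beta_vN$ users, where $\beta_v>0$ and $\sum_v\beta_v=1$. Every user has an infinite buffer. In each slot a class-$v$ user independently receives a packet with probability $\lambda_v/N$, where $\lambda_v>0$. The total load is $\lambda=\sum_v\beta_v\lambda_v$.

### 3.2 Inhomogeneous Persistent CSMA with Symmetric MPR

Time is divided into *super slots*. At the start of each one, every nonempty class-$v$ user independently transmits with probability $p_v/N$, where $p_v>0$. The super slot lasts one slot if nobody transmits and $\tau$ slots otherwise. Queues are updated at its end. Slotted ALOHA is the case $\tau=1$.

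**Definition 1 (Symmetric MPR [2]).** If $L$ users transmit, then with probability $q_{k,L}$ exactly $k$ of their packets, chosen uniformly, are decoded and leave. We write $q_L=\frac1L\sum_kk\,q_{k,L}$.

We assume only that $q_1>0$. The all-or-nothing model of [1] is a special case. Define
$$
\chi(\gamma)=\sum_{L\ge1}\frac{q_L\gamma^{L-1}}{(L-1)!},\qquad
g(\gamma)=\frac{\chi(\gamma)e^{-\gamma}}{e^{-\gamma}+\tau(1-e^{-\gamma})},\qquad
f(\gamma)=\gamma g(\gamma).
$$
The function $g$ is positive and analytic on $[0,\infty)$.

Let $Q_i$ be the queue length of user $i$, and let $x^N_{v,n}$ be the fraction of class-$v$ users with $n$ packets. For a family $x=(x_v)$ of probability vectors, put
$$
\gamma(x)=\sum_v\beta_vp_v(1-x_{v,0})\in[0,\gamma_0],\qquad \gamma_0=\sum_v\beta_vp_v .
$$
The attempt rate of the network is $\gamma^N=\gamma(x^N)$.

### 3.3 Time Scale and Conventions

Throughout, $N$ is large. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$, on time or on the initial state, and they are uniform for $(\lambda_v)$ in compact subsets of $(0,\infty)^V$.

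We execute super slots on an exponential clock, at rate $N/d$ when the next super slot has conditional mean length $d$. This leaves the sequence of states unchanged. Let $\mathcal L$ be the resulting generator.

The number of slots used by time $t$, minus $Nt$, is a martingale with variance at most $CNt$. By Doob's inequality on dyadic intervals, the ratio of this number to $Nt$ tends to $1$ in probability, uniformly over $t\ge1$. One unit of time thus corresponds to $N$ slots.

We use two elementary facts. The first follows from Poisson approximation of the number of transmitters, whose total variation error is $O(1/N)$.

- **(F1)** A class-$v$ queue grows by one at rate $\lambda_v+O(1/N)$. If nonempty, it shrinks by one at rate $p_vg(\gamma^N)+O(1/N)$. Other jumps have size at most $\tau$ and rate $O(1/N)$.
- **(F2)** The number $\Xi_A$ of arrivals and attempts in one super slot among a set $A$ of users is dominated by a sum of independent Bernoulli variables with total mean at most $C|A|/N$. Hence all its exponential moments are bounded, and $\mathbb E[\Xi_A^2e^{\Xi_A}]\le C|A|/N$. We write $\Xi$ when $A$ contains all users.

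## 4. Metastability Analysis for Inhomogeneous CSMA with MPR

### 4.1 Mean-Field Approximation

For a piecewise continuous input $\Gamma(t)\in[0,\gamma_0]$, the *driven system* is
$$
\dot x_{v,n}=J_{v,n-1}-J_{v,n},\qquad J_{v,n}=\lambda_vx_{v,n}-p_vg(\Gamma(t))\,x_{v,n+1},\qquad J_{v,-1}=0. \tag{1}
$$
These are the forward equations of $V$ queues of $M/M/1$ type. The *limiting system* is (1) with $\Gamma(t)=\gamma(x(t))$. Its vector field is Lipschitz in $\ell^1$, so it defines a continuous flow.

**Definition 2.** Let $\rho_v(\gamma)=\min\{1,\lambda_v/(p_vg(\gamma))\}$. An *operating point* is a solution $a$ of $a=\sum_v\beta_vp_v\rho_v(a)$. Its *profile* is
$$
\pi^a_{v,n}=(1-\rho_v(a))\rho_v(a)^n .
$$
It is *unsaturated* if $\rho_v(a)<1$ for all $v$.

For an unsaturated point the equation reads $f(a)=\lambda$, as in [1]. A saturated class has the zero profile, which represents queues that have gone to infinity.

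### 4.2 Stability of the Limiting System

With $\gamma=\gamma(x)$, define
$$
\mathcal E(x)=\int_0^{\gamma}\sqrt{g(s)}\,ds-2\sum_v\beta_v\sqrt{\lambda_vp_v}\sum_{n\ge0}\sqrt{x_{v,n}x_{v,n+1}},
$$
$$
I(x)=\sum_v\beta_v\sum_{n\ge0}\Big(\sqrt{\lambda_vx_{v,n}}-\sqrt{p_vg(\gamma)x_{v,n+1}}\Big)^2 .
$$
Both are bounded and continuous in $\ell^1$. We also use the scalar functions
$$
W(\gamma)=\int_0^\gamma\frac{\sqrt{f(s)}-\sqrt\lambda}{\sqrt s}\,ds,\qquad U=W-\frac{(\sqrt f-\sqrt\lambda)^2}{\sqrt g}.
$$
Expanding the square in $I$ and differentiating $U$ give
$$
\mathcal E=U(\gamma)+\frac{I}{\sqrt{g(\gamma)}},\qquad U'=\frac{(\lambda-f)g'}{2g^{3/2}} . \tag{2}
$$
By the Cauchy–Schwarz inequality, the double sum in $\mathcal E$ is at most $\sqrt{\lambda\gamma}$. Hence
$$
\mathcal E(x)\ge W(\gamma),\qquad I(x)\ge\big(\sqrt{f(\gamma)}-\sqrt\lambda\big)^2, \tag{3}
$$
with equality when each $x_v$ is geometric with ratio $\lambda_v\gamma/(\lambda p_v)$.

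The next lemma underlies all our results. Differential inequalities involving $\mathcal E$ or $I$ are meant in integrated form, over every time interval.

**Lemma 1.** *Let $x(t)$ solve (1), and put $\eta(t)=\Gamma(t)-\gamma(x(t))$.*

*(a) We have $\frac{d}{dt}\mathcal E\le-c\sum_vJ_{v,0}^2+C\eta^2$.*

*(b) Let $\bar\rho<1$, and suppose that $x_{v,n+1}\le\bar\rho\,x_{v,n}$ for all $v,n$ at time $0$. As long as $\rho_v(\Gamma(t))\le\bar\rho$ for all $v$, these bounds persist and, with constants depending on $\bar\rho$,*
$$
\tfrac{d}{dt}\mathcal E\le-c\sum_vJ_{v,0}^2-cI+C\eta^2 .
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *The limiting system has the following properties.*

*(a) $\mathcal E$ is nonincreasing along every trajectory.*

*(b) There are finitely many operating points, and every trajectory converges coordinatewise to the profile of one of them.*

*(c) Let $a$ be an unsaturated operating point. If $f'(a)>0$, then $\pi^a$ attracts an $\ell^1$ neighborhood of itself. If $f'(a)<0$, then every such neighborhood contains states that converge to a different profile.*

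*Proof.* See Appendix B. ∎

In the bistable region of [1], both roots of $f(\gamma)=\lambda$ are treated as stable points. Part (c) shows that a root on the falling side of $f$ is unstable, as it is without buffers [3].

### 4.3 The Finite Network in Steady State

The usual comparison with the limiting system loses a factor exponential in time. We avoid this loss by comparing the network with its *shadow* $\hat x(t)$, the solution of (1) for the random input $\Gamma=\gamma^N$. From now on $\mathcal L$ acts on the pair $(Q,\hat x)$. Put
$$
\hat\gamma=\gamma(\hat x),\qquad \eta=\gamma^N-\hat\gamma,\qquad w_{v,n}=\sum_{k\ge n}(x^N_{v,k}-\hat x_{v,k}),\qquad Y=\|w\|_2^2 .
$$
We always choose $\hat x(0)$ so that $w(0)\in\ell^1$. Note that $w_{v,0}=0$ and $\eta^2\le C\min\{Y,\|x^N-\hat x\|_2^2\}$.

**Lemma 3.** *In every state, $\mathcal LY\le-c\|x^N-\hat x\|_2^2+C/N$.*

*Proof.* Let $\mu_v=p_vg(\gamma^N)$. By (F1) and (1),
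$$
\mathcal Lw_{v,n}=\lambda_v(w_{v,n-1}-w_{v,n})+\mu_v(w_{v,n+1}-w_{v,n}),\qquad n\ge1,
$$
up to an error of $\ell^1$ norm $O(1/N)$. Multiply by $2w_{v,n}$, sum over $n$, and use $|w_{v,n}|\le1$. The result is
$$
-(\lambda_v+\mu_v)\sum_{n\ge0}(w_{v,n}-w_{v,n+1})^2+O(1/N).
$$
Jumps occur at rate at most $N$ and satisfy $\|\Delta w\|_2\le\|\Delta w\|_1\le C\Xi/N$. Their squares therefore contribute $O(1/N)$. ∎

**Theorem 4.** *(a) For every load, every initial state and all $0<s\le t_0$,*
$$
\frac1{t_0}\int_0^{t_0}\mathbb E\big(\gamma^N(t+s)-\gamma^N(t)\big)^2dt\le C(1+s^2)\Big(\frac1N+\frac1{t_0}\Big).
$$

*(b) Suppose that the networks have stationary laws whose one-user marginals are tight as $N\to\infty$. Then every subsequential limit of the stationary law of $x^N$ is supported on the profiles $\pi^a$ with $a$ unsaturated and $f'(a)\ge0$. Along that subsequence, any fixed set of queues converges to the corresponding mixture of independent geometric laws.*

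*Proof.* See Appendix C. ∎

The hypothesis of (b) holds, for instance, if $\lambda_v<p_v\min_{[0,\gamma_0]}g$ for all $v$. This follows from Foster's criterion and inequality (8) in Appendix D, applied to single users.

**Example 1.** Take one class with $\tau=1$, $q_1=1$, $q_L=0.05$ for $L\ge2$, $p_1=8$ and $\lambda=1/3$. The condition above holds, and $f(\gamma)=0.05\gamma+0.95\gamma e^{-\gamma}$. There are three operating points, one in each of $(0,1)$, $(1,4)$ and $(4,8)$. Only the outer two can appear in the limiting stationary law.

### 4.4 Metastability and Time to Collapse

We say that the network *starts at* an unsaturated operating point $a$ if the initial queues are independent with laws $\pi^a_v$. We then take $\hat x(0)=\pi^a$. The next lemma keeps the shadow close to the network for a very long time.

**Lemma 5.** *Let $\mathcal I$ be an open interval on which all $\rho_v\le\bar\rho<1$, and let $t_{\mathcal I}$ be the exit time of $\gamma^N$ from $\mathcal I$. Start the network at an operating point in $\mathcal I$ that is bounded away from the endpoints. There are $c,C,\zeta_0>0$ such that, for any sequence $\zeta\in[N^{-0.47},\zeta_0]$, with probability tending to one,*
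$$
\|w(t)\|_1\le C\zeta\quad\text{for all }t\le\min\{t_{\mathcal I},\exp(cN\zeta^{2.1})\},
$$
*and $\Xi\le\zeta N$ in every super slot of this period.*

*Proof.* See Appendix D. ∎

**Theorem 6.** *Start the network at an unsaturated operating point $a$ with $f'(a)>0$. For every small $\delta>0$ there are $c,C>0$ such that, with probability tending to one, the first slot with $|\gamma^N-a|\ge\delta$ lies between $e^{cN}$ and $e^{CN}$.*

*Proof.* Apply Lemma 5 with $\mathcal I=(a-\delta,a+\delta)$ and a small fixed $\zeta$. Near $a$, the difference $W(\gamma)-W(a)$ is comparable to $(\gamma-a)^2$. So (2), (3) and $U\le W$ give
$$
c(\hat\gamma-a)^2\le\mathcal E(\hat x)-W(a)\le CI(\hat x).
$$
By Lemma 1(b), the middle quantity $D$ satisfies $\dot D\le-cD+C\zeta^2$, and $D(0)=0$. Hence $|\gamma^N-a|\le C\zeta<\delta$ throughout the period of Lemma 5, including its endpoint. This proves the lower bound.

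From any state, with probability at least $e^{-CN}$, the next $N$ slots are idle and every user receives a packet. Then $\gamma^N=\gamma_0>a+\delta$. Repeated trials give the upper bound. ∎

We now let the load approach a peak of $f$. Fix the channel, the $\beta_v$ and $p_v$, and a traffic mix $\alpha_v=\lambda_v/\lambda$. Call $\gamma^*>0$ a *nondegenerate unsaturated peak* if
$$
f'(\gamma^*)=0,\qquad \kappa:=-f''(\gamma^*)>0,\qquad \rho_v^*:=\alpha_v\gamma^*/p_v<1\ \text{ for all }v .
$$
Write $f^*=f(\gamma^*)$. Let $\ell$ be the length of a super slot with a Poisson$(\gamma^*)$ number of transmitters, and let $k$ be the number of packets decoded in it. Define
$$
\sigma^2=f^*+\frac{\mathbb E(k-f^*\ell)^2}{\mathbb E\ell},\qquad
B=\frac1{\gamma^*}\sum_v\frac{\beta_v\rho_v^*}{(1-\rho_v^*)^2},\qquad
\Lambda=\frac{8B}{3\sigma^2}\sqrt{\frac2\kappa},
$$
$$
\mathcal T=\pi NB\sqrt{\frac{2}{\kappa\varepsilon}}\;\exp\big(\Lambda N\varepsilon^{3/2}\big). \tag{4}
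$$

**Theorem 7.** *Let $\gamma^*$ be a nondegenerate unsaturated peak, and fix a small $\delta>0$. Let $\lambda=f^*-\varepsilon$, where $\varepsilon\to0$ and $N\varepsilon^{3/2}\to\infty$. Start the network at the operating point just below $\gamma^*$, and let $T$ be the first slot with $\gamma^N\ge\gamma^*+\delta$.*

*(a) The ratio $\log(T/\mathcal T)/(1+N\varepsilon^{1.7})$ is bounded in probability. In particular,*
$$
\frac{\log(T\sqrt\varepsilon/N)}{N\varepsilon^{3/2}}\to\Lambda\quad\text{in probability.}
$$

*(b) If also $\varepsilon\le N^{-3/5}$, then $\mathbb P(T>s\mathcal T)\to e^{-s}$ for every $s\ge0$.*

*(c) With probability tending to one, $\gamma^N$ stays above $\gamma^*+\delta/3$ during any prescribed $o(N^2)$ slots following $T$.*

*Proof.* See Appendix E. ∎

Part (c) shows that $T$ marks a sustained change of regime. If $\gamma^*$ is the unique maximizer of $f$, then $f(\gamma^N)$ stays below the load by a fixed amount throughout that period.

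## 5. Case Studies and Protocol Parameters

**Choosing the load.** Suppose that the network must survive for $N^r$ slots, where $r>4/3$. Put
$$
\varepsilon_r=\Big(\frac{(r-4/3)\log N}{\Lambda N}\Big)^{2/3}.
$$
By Theorem 7, at $\varepsilon=\theta\varepsilon_r$ the survival probability tends to $1$ for $\theta>1$ and to $0$ for $0<\theta<1$. So $\varepsilon_r$ is the sharp margin below the peak for that lifetime.

**Choosing the transmission probabilities.** The population enters (4) only through $\gamma^*B$, which is the class-averaged variance of a queue length at the peak. Lowering $p_v$ for one delay-tolerant class raises its mean-field delay like $(1-\rho_v^*)^{-1}$ and raises $\Lambda$ like $(1-\rho_v^*)^{-2}$. The mean-field delays of the other classes do not change.

**Example 2.** Consider slotted ALOHA with a receiver that decodes all packets when at most $M$ are sent, and none otherwise.

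| $M$ | $\gamma^*$ | $f^*$ | $\kappa$ | $\sigma^2$ | $\Lambda/B$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.368 | 0.368 | 0.600 | 10.36 |
| 2 | 1.618 | 0.840 | 0.443 | 1.494 | 3.79 |

At load $(1-\theta)f^*$, the exponent is about $2.31\,\gamma^*BN\theta^{3/2}$ for $M=1$ and $1.80\,\gamma^*BN\theta^{3/2}$ for $M=2$. Two-packet reception more than doubles the peak. At equal utilizations and an equal small relative margin, however, it has the smaller lifetime exponent.

## 6. Conclusions

One dissipation inequality, applied to a shadow of the network, excludes oscillations of the limiting system and controls the finite network over exponentially long times. Near a nondegenerate unsaturated peak, it reduces the buffered chain to one dimension accurately enough to give the lifetime law (4).

Two quantities remain undetermined: the exact lifetime exponent at a fixed distance from the peak, and the weights of the mixture in Theorem 4.

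## Appendix A. Proof of Lemma 1

Fix a class $v$. Write $x_n=x_{v,n}$, $y=1-x_0$ and $\mu=p_vg(\Gamma)$, so that $\dot y=J_{v,0}$. For $t>0$ all $x_n$ are positive. Put
$$
s_n=\sqrt{x_nx_{n+1}},\quad u_n=\sqrt{\frac{x_{n+1}}{x_n}},\quad h_n=\sqrt{\lambda_vx_n}-\sqrt{\mu x_{n+1}},\quad d_n=\frac{x_{n+1}(u_{n+1}-u_n)^2}{u_n}.
$$
Substitute (1) into $2\dot s_n=u_n\dot x_n+\dot x_{n+1}/u_n$, and use
$$
u_nx_{n-1}+x_n/u_n\ge2s_{n-1},\qquad u_nx_{n+1}+x_{n+2}/u_n=2s_{n+1}+d_n .
$$
We obtain
$$
2\dot s_0=\dot y/u_0-2\lambda_vs_0+2\mu s_1+\mu d_0,
$$
$$
2\dot s_n\ge2\lambda_v(s_{n-1}-s_n)+2\mu(s_{n+1}-s_n)+\mu d_n,\qquad n\ge1 .
$$
The sum telescopes:
$$
2\sum_{n\le K}\dot s_n\ge\dot y/u_0+\mu\sum_{n\le K}d_n-2\lambda_vs_K .
$$
Moreover,
$$
\sqrt{\lambda_v}\,\dot y/u_0-\sqrt\mu\,\dot y=h_0^2\,\frac{\sqrt{\lambda_vx_0}+\sqrt{\mu x_1}}{\sqrt{x_1}}\ge\sqrt\mu\,h_0^2 .
$$
Integrate over a time interval and let $K\to\infty$, using dominated convergence for $s_K$ and monotone convergence for $\sum d_n$. This gives
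$$
2\sqrt{\lambda_v}\,\frac d{dt}\sum_ns_n\ge\sqrt\mu\,\dot y+\mathcal D_v,\qquad \mathcal D_v=\sqrt\mu\,h_0^2+\sqrt{\lambda_v}\,\mu\sum_nd_n .
$$
Intervals starting at $0$ are covered by continuity. Multiply by $\beta_v\sqrt{p_v}$ and sum over $v$:
$$
\tfrac d{dt}\mathcal E\le\big(\sqrt{g(\gamma)}-\sqrt{g(\Gamma)}\big)\dot\gamma-\sum_v\beta_v\sqrt{p_v}\,\mathcal D_v\le-c\sum_v\mathcal D_v+C\eta^2 . \tag{5}
$$
The last step uses Young's inequality, $\dot\gamma=\sum_v\beta_vp_vJ_{v,0}$ and $J_{v,0}^2\le Ch_0^2\le C\mathcal D_v$. This proves (a).

For (b), the differences $r_n=\bar\rho x_n-x_{n+1}$ satisfy
$$
\dot r_0=\mu r_1-(\lambda_v+\mu)r_0+(\bar\rho\mu-\lambda_v)x_0,\qquad
\dot r_n=\lambda_vr_{n-1}-(\lambda_v+\mu)r_n+\mu r_{n+1}\quad(n\ge1).
$$
The off-diagonal coefficients and the forcing term are nonnegative, so $r_n\ge0$ persists. Thus $u_n\le\sqrt{\bar\rho}$. The identity
$$
h_{n+1}=u_nh_n-\sqrt{\mu x_{n+1}}\,(u_{n+1}-u_n)
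$$
now gives
$$
(1-\sqrt{\bar\rho})\|h\|_2\le\Big(h_0^2+\mu\sum_nd_n\Big)^{1/2}.
$$
Replacing $\Gamma$ by $\gamma(x)$ changes $h$ by at most $C|\eta|$ in $\ell^2$. Hence $I\le C\sum_v\mathcal D_v+C\eta^2$, and (b) follows from (5). ∎

## Appendix B. Proof of Theorem 2

Part (a) is Lemma 1(a) with $\eta=0$. For (b), write $r_v=\lambda_v/p_v$. We use two observations.

- For constants $c'\in[0,\gamma_0]$ and $\lambda'$, the equation $(a-c')g(a)=\lambda'$ has finitely many solutions in $[0,\gamma_0]$, because its left side is analytic and nonconstant. Every operating point solves one of finitely many such equations, so there are finitely many operating points.
- A queue that starts at or below level $H$, and whose ratio of arrival rate to service rate stays at most $\bar\rho<1$, is stochastically at most $H$ plus a geometric variable with ratio $\bar\rho$. We call this *domination*.

*Step 1: the fluxes vanish.* All $J_{v,n}$ are Lipschitz in time. Since $\mathcal E$ is bounded, Lemma 1(a) gives $\int_0^\infty J_{v,0}^2\,dt<\infty$. Therefore $J_{v,0}\to0$ and $\dot\gamma\to0$.

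Suppose that $J_{v,0},\dots,J_{v,n}\to0$. Then $\dot x_{v,n}\to0$, so the increments of
$$
x_{v,n+1}=\frac{\lambda_vx_{v,n}-J_{v,n}}{p_vg(\gamma)}
$$
over each fixed lag tend to zero. Its derivative is Lipschitz, so $\dot x_{v,n+1}\to0$, and hence $J_{v,n+1}\to0$. By induction all fluxes vanish in the limit.

Consequently, any coordinatewise limit along times at which $\gamma(t)\to a$ has the form $b_v(1-\rho_v(a))\rho_v(a)^n$ with $b_v\in[0,1]$. When $r_v\ge g(a)$, summability forces the limit to be zero. Thus
$$
a=\gamma_0-\sum_v\beta_vp_vb_v(1-\rho_v(a)). \tag{6}
$$

*Step 2: $\gamma(t)$ converges.* Let $\underline g=\liminf_{t\to\infty}g(\gamma(t))$. By domination, $b_v=1$ whenever $r_v<\underline g$. If $g$ is constant, (6) now determines $a$.

Otherwise, suppose that the limit points of $\gamma(t)$ fill a nondegenerate interval. In its interior choose a nondegenerate closed interval $\mathcal K$ on which $g>\underline g$, and on which $g<r_v$ for every class with $r_v>\underline g$. Such an interval exists near a point where $g=\underline g$. On $\mathcal K$, the classes with $r_v>\underline g$ drop out of (6). So (6) determines
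$$
\bar b=\sum_{v:\,r_v=\underline g}\beta_vp_vb_v
$$
as a function of $a\in\mathcal K$.

For any $a,a'\in\mathcal K$, the trajectory passes from $a$ to $a'$ within $\mathcal K$ infinitely often. During these passages, domination applies to the classes with $r_v=\underline g$. Along a subsequence, their limiting masses at the end are therefore at least those at the start, so $\bar b(a')\ge\bar b(a)$. By symmetry $\bar b$ is constant. Then (6) becomes an equation $(a-c')g(a)=\lambda'$ that holds on all of $\mathcal K$, which is impossible.

Hence $\gamma(t)\to a$ for some $a$. Now $\underline g=g(a)$, so $b_v=1$ for every class with $\rho_v(a)<1$. By (6), $a$ is an operating point, and $x(t)\to\pi^a$.

*Step 3: part (c).* If $f'(a)>0$, then $a$ is a strict local minimum of $W$, and $\mathcal E(\pi^a)=W(a)$. Choose $\delta$ so that $W(a\pm\delta)>W(a)$ and no other operating point lies within $\delta$ of $a$. States close to $\pi^a$ have $\mathcal E<W(a\pm\delta)$. By (a) and (3), their attempt rate stays within $\delta$ of $a$, so they converge to $\pi^a$.

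If $f'(a)<0$, then $a$ is a strict local maximum of $W$. The equality case of (3) gives states arbitrarily close to $\pi^a$ with $\mathcal E<\mathcal E(\pi^a)$. They cannot converge to $\pi^a$, because coordinatewise convergence to probability vectors is convergence in $\ell^1$, where $\mathcal E$ is continuous. ∎

## Appendix C. Proof of Theorem 4

*Part (a).* Take $\hat x(0)=x^N(0)$. Lemma 3, Lemma 1(a) and the boundedness of $\mathcal E$ give
$$
\mathbb EY(t)+\mathbb E\int_0^t\eta^2\le\frac{Ct}N,\qquad \mathbb E\int_0^t\Big(\frac{d\hat\gamma}{dt}\Big)^2\le C\Big(1+\frac tN\Big).
$$
Write $\gamma^N=\hat\gamma+\eta$ and apply the Cauchy–Schwarz inequality to the increment of $\hat\gamma$. This proves (a). In a stationary network, letting $t_0\to\infty$ yields
$$
\mathbb E\big(\gamma^N(s)-\gamma^N(0)\big)^2\le C(1+s^2)/N. \tag{7}
$$

*Part (b): support of the limit.* This step is standard [12, 14]. The laws of $x^N$ are tight in $\ell^1$. Let $\Pi$ be a limit, and let $x(t)$ be the limiting trajectory started from $x^N(0)$. By Gronwall's inequality,
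$$
\|\hat x(t)-x(t)\|_1\le Ce^{Ct}\int_0^t|\eta| .
$$
So for fixed $t$, each coordinate of $x^N(t)-x(t)$ tends to zero in probability. It follows that $\Pi$ is invariant under the flow. By Theorem 2(b) and bounded convergence, $\Pi$ is supported on profiles. Since it is carried by probability vectors, these profiles are unsaturated.

The empty state is reachable from every state, so the stationary law is unique and hence exchangeable within classes. This gives the statement about finitely many queues.

*Part (b): points of negative slope.* Suppose that $f'(a)<0$ and $\Pi(\{\pi^a\})>0$. Let $\mathcal B_N$ be the event that $x^N(0)$ lies in a small fixed ball isolating $\pi^a$. On $\mathcal B_N$, for each $t$, we have $x^N(t)\to\pi^a$ coordinatewise in probability. We show that noise would be amplified faster than (7) permits.

Abbreviate $\gamma_t=\gamma^N(t)$ for $t>0$ and $\gamma_{\rm in}=\gamma^N(0)$. Fix $\omega>0$ and put $\mu_v=p_vg(\gamma_{\rm in})$. Let $z_v$ be the unique root in $(0,1)$ of $\lambda_v(z-1)+\mu_v(z^{-1}-1)=\omega$. Define the bounded process
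$$
X_t=\sum_v\frac{\beta_vp_v}{\mu_v(z_v^{-1}-1)}\sum_{n\ge0}z_v^nx^N_{v,n}(t).
$$
By (F1), for a martingale $M$,
$$
dX_t=\big[\omega X_t-(\gamma_0-\gamma_{\rm in})+R_t\big]dt+dM_t,\qquad R_t=(\gamma_t-\gamma_{\rm in})\,\vartheta_t+O(1/N),
$$
where
$$
\vartheta_t=1+\frac{g(\gamma_t)-g(\gamma_{\rm in})}{(\gamma_t-\gamma_{\rm in})\,g(\gamma_{\rm in})}\sum_v\beta_vp_v\sum_{n\ge1}z_v^nx^N_{v,n}(t).
$$
The divided difference is read as $g'$ when its arguments agree.

Evaluate $\vartheta$ at the profile $\pi^a$. As $\omega\to0$, all $z_v\to1$ and $\vartheta\to f'(a)/g(a)<0$. As $\omega\to\infty$, we have $\vartheta\to1$. Choose $\omega$ so that this value is zero. Then $\vartheta_t$ is bounded and tends to zero in probability on $\mathcal B_N$. By (7), Cauchy–Schwarz and dominated convergence, $\mathcal R=\int_0^\infty e^{-\omega t}R_t\,dt$ satisfies
$$
\mathbb E[|\mathcal R|;\mathcal B_N]=o(N^{-1/2}).
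$$

Put $\mathcal M=\int_0^\infty e^{-\omega t}dM_t$. Integrating $d(e^{-\omega t}X_t)$ shows that $\mathcal M+\mathcal R$ is a function of the initial state. So $\mathcal M=\mathbb E[\mathcal R\mid Q(0)]-\mathcal R$, and $\mathbb E[|\mathcal M|;\mathcal B_N]=o(N^{-1/2})$.

On the other hand, consider idle super slots with a single arrival, at an empty class-1 user. They occur at rate at least $cNx^N_{1,0}$ and change $X$ by at least $c/N$. Hence $\mathbb E[\mathcal M^2;\mathcal B_N]\ge c/N$. Burkholder's inequality and (F2) give $\mathbb E\mathcal M^4\le C/N^2$. By Hölder's inequality, $\mathbb E[|\mathcal M|;\mathcal B_N]\ge cN^{-1/2}$, a contradiction. ∎

## Appendix D. Proof of Lemma 5

Put $H=\lceil\zeta^{-1/30}\rceil$, $\zeta_1=\zeta/\sqrt H$ and $t_0=\exp(c_0N\zeta^{2.1})$, with $c_0$ small. Note that
$$
N\zeta_1^2/H^2\ge cN\zeta^{2.1}\ge cN^{0.013}.
$$

*Step 1: long queues.* For a set $A$ of users, let $F_A=\exp(\theta\sum_{i\in A}Q_i)$. Before $t_{\mathcal I}$, every nonempty queue has drift at most $-c$. For small fixed $\theta>0$, (F1) and (F2) therefore give
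$$
\mathcal LF_A\le-c|A|F_A+C\sum_{i\in A}\mathbf 1_{\{Q_i=0\}}F_A\le-c|A|F_A+C\sum_{i\in A}F_{A\setminus\{i\}} . \tag{8}
$$
Take $\bar\rho e^\theta<1$. Choose $K\ge C/c$ large enough that $\mathbb EF_A(0)\le K^{|A|}$. Applying Dynkin's formula to $e^{c|A|t}F_A$ and inducting on $|A|$ gives $\mathbb E[F_A(t);t<t_{\mathcal I}]\le K^{|A|}$. Expanding the product $\prod_i(1+e^{\theta(Q_i-H)})$ then gives
$$
\mathbb E\Big[\exp\Big(\theta\sum_i(Q_i(t)-H)^+\Big);\,t<t_{\mathcal I}\Big]\le(1+Ke^{-\theta H})^N .
$$
By Lemma 1(b), the shadow satisfies $\sum_{k\ge n}\hat x_{v,k}\le\bar\rho^{\,n}$. If $\zeta_0$ is small, both $e^{-\theta H}$ and $\bar\rho^H$ are negligible compared with $\zeta_1$. So, by Markov's inequality, the probability that $t<t_{\mathcal I}$ and that
$$
\sum_v\sum_{n>H}|w_{v,n}(t)|\le\zeta_1 \tag{9}
$$
fails is at most $e^{-cN\zeta_1}$.

Each state is held for time $1/N$ with probability at least $1/e$. Applying this to the event that $\sum_i(Q_i-H)^+$ is too large, we see that (9) holds for all $t<\min\{t_{\mathcal I},t_0\}$, except with probability $CN(t_0+1)e^{-cN\zeta_1}=o(1)$.

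*Step 2: short queues.* Since $w_{v,0}=0$, we have $w_{v,n}^2\le n\|x_v^N-\hat x_v\|_2^2$. Under (9) it follows that
$$
Y\le H^2\|x^N-\hat x\|_2^2+\zeta_1^2 .
$$
Let $F=e^{\phi Y}$ with $\phi=\theta_1N/H^2$. A jump satisfies both $|\Delta Y|\le C\Xi/N$ and $|\Delta Y|\le C\sqrt Y\,\Xi/N+C\Xi^2/N^2$. By Lemma 3 and (F2),
$$
\frac{\mathcal LF}F\le\phi\,\mathcal LY+C\phi^2\Big(\frac YN+\frac1{N^3}\Big)\le\frac\phi{H^2}\big(-cY+C\zeta_1^2\big)
$$
for small fixed $\theta_1$. Here we used $H^2/N\le\zeta_1^2$.

So there is a constant $K_1$ such that $\mathcal LF\le0$ when $Y\ge K_1\zeta_1^2$, and $\mathcal LF\le CNe^{\phi K_1\zeta_1^2}$ otherwise. Initially $\mathbb EY\le C/N=o(\zeta_1^2)$. By optional stopping, the probability that $Y$ exceeds $2K_1\zeta_1^2$ before time $t_0$, while (9) holds, is at most
$$
o(1)+(1+CNt_0)e^{-\phi K_1\zeta_1^2}=o(1).
$$
Outside these events, $\|w\|_1\le\sqrt{VHY}+\zeta_1\le C\zeta$ for $t<\min\{t_{\mathcal I},t_0\}$.

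Finally, a super slot with $\Xi>\zeta N$ occurs by time $t_0$ with probability at most $CNt_0e^{-\zeta N}=o(1)$. This also extends the bound on $w$ to the endpoint. ∎

## Appendix E. Proof of Theorem 7

Apply Lemma 5 with $\mathcal I=(\gamma^*-\delta,\gamma^*+\delta)$ and $\zeta=\varepsilon^{0.7}$. This is allowed because $\varepsilon\ge N^{-2/3}$. Let $t_1$ be the first of three times: $t_{\mathcal I}$, the horizon $\exp(cN\varepsilon^{1.47})$, and the first failure of a bound in Lemma 5. The last case has probability $o(1)$. In Steps 1–4 all processes are stopped at $t_1$.

*Step 1: the backlog determines the attempt rate.* Put
$$
P=I(\hat x)/\sqrt{g(\hat\gamma)},\qquad \Phi=(f(\hat\gamma)-\lambda)^2 .
$$
By (2), $P=\mathcal E(\hat x)-U(\hat\gamma)$ and $|U'(\hat\gamma)|\le C\sqrt\Phi$. Lemma 1(b) and Young's inequality give
$$
\dot P\le-c_1P+C_1\Phi+C\zeta^2,
$$
with $c_1,C_1$ independent of small $\delta$.

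We have $\Phi\le CP$ by (3). Also $|d\hat\gamma/dt|\le C(\sqrt P+\zeta)$ and $|f'(\hat\gamma)|\le C\delta$. Hence $|\dot\Phi|\le C\delta(P+\zeta^2)$. With $K_2=2C_1/c_1$ and $\delta$ small,
$$
\tfrac d{dt}(P-K_2\Phi)\le-\tfrac{c_1}2(P-K_2\Phi)+C\zeta^2 .
$$
Since $P(0)=\Phi(0)=0$, we conclude that
$$
P\le K_2\Phi+C\zeta^2. \tag{10}
$$

Let $\hat m_v=\sum_nn\hat x_{v,n}$ and $\hat\mu_v=p_vg(\hat\gamma)$. By Cauchy–Schwarz and the geometric tails of the shadow,
$$
|\lambda_v(\hat m_v+1)-\hat\mu_v\hat m_v|=\Big|\sum_n(n+1)(\lambda_v\hat x_{v,n}-\hat\mu_v\hat x_{v,n+1})\Big|\le C\sqrt P .
$$
Thus $\hat m_v=\rho_v(\hat\gamma)/(1-\rho_v(\hat\gamma))+O(\sqrt P)$.

The true backlog per user, $m^N=\frac1N\sum_iQ_i$, differs from $\sum_v\beta_v\hat m_v$ by at most $\|w\|_1$. At the peak, $g'/g=-1/\gamma^*$. Let $m^*=\sum_v\beta_v\rho_v^*/(1-\rho_v^*)$. Taylor expansion and (10) give
$$
m^N-m^*=B(\gamma^N-\gamma^*)+O\big(\zeta+(\gamma^N-\gamma^*)^2\big). \tag{11}
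$$

*Step 2: rescaling.* Put
$$
Z=\frac{m^N-m^*}{B\sqrt\varepsilon},\qquad \nu=\frac{2BN\varepsilon^{3/2}}{\sigma^2},\qquad b(z)=1-\frac{\kappa z^2}2,\qquad z_0=\sqrt{\frac2\kappa}.
$$
Measure time in units of $B/\sqrt\varepsilon$, and let $\mathcal A=(B/\sqrt\varepsilon)\mathcal L$. Then $\nu\to\infty$, $Z(0)\to-z_0$ in probability, and $\frac43\nu z_0=\Lambda N\varepsilon^{3/2}$.

Jumps satisfy $\nu|\Delta Z|\le C\varepsilon\Xi$. By (F1),
$$
\mathcal AZ=\frac{\lambda-f(\gamma^N)}{\varepsilon}+O\Big(\frac1{N\varepsilon}\Big).
$$
Let $\mathcal V$ be the rate at which squared jumps of $Z$ accumulate, so that $\mathcal V\le C/\nu$. Fix a large $R>4z_0$. For $|Z|\le R$, relation (11) gives $\gamma^N-\gamma^*=\sqrt\varepsilon Z+O(\zeta)$. Therefore
$$
\mathcal AZ=-b(Z)+O(\varepsilon^{0.2}),\qquad \mathcal V=\frac2\nu\big(1+O(\varepsilon^{0.2})\big)\qquad(|Z|\le R). \tag{12}
$$

To see the second formula, replace the number of transmitters by a Poisson$(\gamma^*)$ variable and, given $\ell$, the number of arrivals by a Poisson$(f^*\ell)$ variable. The net change of backlog then has second moment $\sigma^2\mathbb E\ell$. The replacement costs $O(\sqrt\varepsilon)$ in total variation. Since fourth moments are bounded, it changes the second moment by $O(\varepsilon^{1/4})$.

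For $|Z|\ge R/2$, relation (11) gives $|\gamma^N-\gamma^*|\ge\sqrt\varepsilon|Z|/2$. So, for $R$ large,
$$
\mathcal AZ\ge\kappa Z^2/32\ge2\qquad(|Z|\ge R/2). \tag{13}
$$

*Step 3: crossing the barrier.* Let $b_\pm=b\pm K_3\varepsilon^{0.2}$, with $K_3$ to be chosen. On the triangle $-R-1\le x\le y\le R+1$, put
$$
k_\pm(x,y)=\nu\exp\Big(\nu\int_x^yb_\pm\Big),\qquad s_\pm=\iint k_\pm\,dx\,dy .
$$
The exponent has a unique, nondegenerate maximum, located near $(-z_0,z_0)$. Laplace's method gives
$$
s_\pm=(1+o(1))\frac{2\pi}{\sqrt{2\kappa}}\exp\Big(\tfrac43\nu z_0+O(\nu\varepsilon^{0.2})\Big). \tag{14}
$$

Fix $\theta>0$ and put $\omega_\pm=\theta/s_\pm$. For each sign, let $u$ solve
$$
u''/\nu-b_\pm u'=\omega_\pm u\quad\text{on }[-R-1,R+1],\qquad u(-R-1)=1,\quad u'(-R-1)=0,
$$
and extend $u$ by constants outside this interval. Equivalently,
$$
u(z)=1+\omega_\pm\iint_{x\le y\le z}k_\pm(x,y)\,u(x)\,dx\,dy .
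$$
So $u$ is nondecreasing. The regions $y\le0$, $x\ge0$ and $y\ge R$ each contribute $o(s_\pm)$ to $\iint k_\pm$. The first fact gives $u(0)\to1$. The other two then give
$$
u(R)\to1+\theta,\qquad u(R+1)\to1+\theta .
$$

Let $G=u'+\omega_\pm u$. On $[-R-1,R+1]$, the differential equation gives $|G'|,|u''|\le C\nu G$ and $|u'''|\le C\nu^2G$. So for $|z|\le R$, the second-order Taylor expansion of $u(z+h)$ has remainder at most
$$
C\nu^2|h|^3e^{C\nu|h|}G(z).
$$
This remains true if $z+h$ leaves the interval, since then $|h|\ge1$. By (F2), the remainder contributes $O(\varepsilon G)$ to $\mathcal Au(Z)$. With (12), we get
$$
\mathcal Au=\omega_\pm u\pm K_3\varepsilon^{0.2}u'+O(\varepsilon^{0.2})(u'+\omega_\pm u).
$$
For large $N$ the implied constant does not depend on $K_3$. Taking $K_3$ large gives, for $|Z|\le R$,
$$
\mathcal Au_+\ge(1-o(1))\,\omega_+u_+,\qquad \mathcal Au_-\le(1+o(1))\,\omega_-u_- .
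$$

Let $S$ be the rescaled time at which $Z$ leaves $(-R,R)$ or $t_1$ occurs, whichever is first. Since $1\le u_+\le1+\theta+o(1)$, optional stopping gives
$$
\liminf\mathbb E\,e^{-\theta S/s_+}\ge\frac1{1+\theta}. \tag{15}
$$
Letting $\theta\to0$ shows that $S/s_+$ is tight. In particular, $S\le e^{2\nu z_0}$ with probability tending to one. This is far below the horizon of Lemma 5, because $N\varepsilon^{1.47}\gg\nu+\log N$. By (11) and the bound on jumps, $\gamma^N$ is then still in $\mathcal I$ at time $S$.

To exclude an exit at $-R$, use $F=e^{-\nu(Z+R/2)}$. By (12) and (13), $\mathcal AF\le0$ on $[-R,-R/2]$, and $\mathcal AF\le C\nu$ on $[-R/2,R]$. Such an exit therefore has probability at most
$$
o(1)+(1+C\nu e^{2\nu z_0})e^{-\nu R/2}=o(1).
$$
Hence $Z(S)\ge R$ with probability tending to one. Optional stopping for $u_-$ now gives
$$
\limsup\mathbb E\,e^{-\theta S/s_-}\le\frac1{1+\theta}. \tag{16}
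$$
Letting $\theta\to\infty$ shows that $s_-/S$ is tight.

*Step 4: the descent.* While $Z\ge R/2$, (13) and $\mathcal V\le C/\nu$ give
$$
\mathcal Ae^{-\sqrt\nu Z}\le0,\qquad \mathcal A\arctan Z\ge c .
$$
By the first inequality, a return to $R/2$ after time $S$ has probability $o(1)$. By the second, the expected rescaled time until such a return or until $t_1$ is bounded. So with probability tending to one, $\gamma^N$ leaves $\mathcal I$ after an extra time that is negligible compared with $s_-$. By (11), it leaves at the upper end.

Converting to slots,
$$
T=(1+o(1))\,NBS/\sqrt\varepsilon\quad\text{in probability.}
$$
Part (a) follows from (14) and the tightness of $S/s_+$ and $s_-/S$, since $\nu\varepsilon^{0.2}=O(N\varepsilon^{1.7})$.

If $\varepsilon\le N^{-3/5}$, then $N\varepsilon^{1.7}\to0$, so $NBs_\pm/\sqrt\varepsilon\sim\mathcal T$. By (15) and (16), the Laplace transform of $T/\mathcal T$ tends to $1/(1+\theta)$. This proves (b).

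*Step 5: no early recovery.* At the exit time, $\hat\gamma=\gamma^*+\delta+o(1)$ and $Y=o(1)$. By (2) and (10),
$$
\mathcal E(\hat x)\le W(\gamma^*+\delta)+C\delta^4+o(1)\le W(\gamma^*+\delta/2)-c\delta^3
$$
for small $\delta$. Over a further time $o(N)$, Lemma 3 and the maximal inequality for nonnegative supermartingales show that $\int\eta^2$ and $\sup Y$ tend to zero in probability. By Lemma 1(a), $\mathcal E(\hat x)$ then stays below $W(\gamma^*+\delta/2)$. By (3), the continuous function $\hat\gamma$ cannot reach $\gamma^*+\delta/2$. Since $\eta^2\le CY$, part (c) follows. ∎

## References

[1] S. Ashrafi, C. Feng and S. Roy, "Performance analysis of CSMA with multi-packet reception: The inhomogeneous case," arXiv preprint, Sept. 2016.

[2] S. Ghez, S. Verdú and S. C. Schwartz, "Stability properties of slotted Aloha with multipacket reception capability," *IEEE Trans. Autom. Control*, vol. 33, 1988.

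[3] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, 1975.

[4] L. Kleinrock and S. S. Lam, "Packet switching in a multiaccess broadcast channel: Performance evaluation," *IEEE Trans. Commun.*, vol. 23, 1975.

[5] M. Cottrell, J.-C. Fort and G. Malgouyres, "Large deviations and rare events in the study of stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 28, 1983.

[6] V. Anantharam, "On fast simulation of the time to saturation of slotted ALOHA," *J. Appl. Probab.*, vol. 29, 1992.

[7] M. Drmota and U. Schmid, "The analysis of the expected successful operation time of slotted ALOHA," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[8] N. D. Vvedenskaya and Yu. M. Suhov, "Multiuser multiple-access system: Stability and metastability," *Probl. Inf. Transm.*, vol. 43, 2007.

[9] C. Cano and D. Malone, "Modeling, analysis and impact of a long transitory phase in random access protocols," arXiv:1405.5753.

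[10] C. Bordenave, D. McDonald and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023.

[11] F. Cecchi, S. C. Borst, J. S. H. van Leeuwaarden and P. A. Whiting, "Mean-field limits for large-scale random-access networks," arXiv:1611.09723.

[12] M. Benaïm and J.-Y. Le Boudec, "A class of mean field interaction models for computer and communication systems," *Perform. Eval.*, vol. 65, 2008.

[13] J. Cho, J.-Y. Le Boudec and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] N. Antunes, C. Fricker, P. Robert and D. Tibi, "Stochastic networks with multiple stable points," *Ann. Probab.*, vol. 36, 2008.

[15] D. Tibi, "Metastability in communication networks," arXiv:1002.0796.

[16] D. Martirosyan and P. Robert, "The equilibrium states of large networks of Erlang queues," arXiv:1811.04763.

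[17] C. Maes, K. Netočný and B. Wynants, "Monotonic return to steady nonequilibrium," *Phys. Rev. Lett.*, vol. 107, 2011.

[18] D. Chafaï and A. Joulin, "Intertwining and commutation relations for birth–death processes," *Bernoulli*, vol. 19, 2013.

[19] H. A. Kramers, "Brownian motion in a field of force and the diffusion model of chemical reactions," *Physica*, vol. 7, 1940.
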